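# Limits of Linear Time-Invariant 3-D Localization with Mixed Local Relative Measurements

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how far linear distributed localization can be extended in 3-D networks whose $n$ nodes measure relative positions, distances, ratios of distances, bearings or angles, without noise and in unknown local frames. We allow every linear time-invariant protocol with auxiliary states and locally computed gains. For each $r$, we construct a generically localizable network of $16r+18$ bearing or angle sensors that no such protocol localizes exactly on a set of positive measure, whatever its number of states and however its gains depend on $r$-hop data. Without bearing and angle sensors, every generically localizable network that is connected and has two adjacent anchors is localized, at all generic positions, with $2^{O(n)}$ states per node. Some of these networks need $2^{\Omega(n)}$ states when the gains are polynomials of bounded degree in a bounded number of quantities computed within a bounded number of hops.

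## I. Introduction

Network localization asks for the positions of free nodes, given the positions of anchor nodes and measurements between neighbors. Linear distributed protocols are attractive for this task because their convergence is global. They exist for distances [2], [3], for bearings in a common frame [4], and for planar mixtures of measurements [5]. Localizability with heterogeneous sensors and with angles is studied further in [6], [7].

Fang, Li and Xie [1] give a linear protocol for arbitrary 3-D mixtures of five sensor types. They place every free node in a clique of five nodes and extract a linear *displacement constraint* from each such clique. Their protocol succeeds when these constraints determine the positions. They leave the relaxation of their assumption as future work.

Note that the measurements may determine the positions when the displacement constraints do not. One may hope to close this gap with larger neighborhoods, or with auxiliary states such as frames and inner products. The NP-hardness of localization [8], [9] does not settle this. It concerns worst-case positions, its consequences are conditional, and it does not exclude a large linear system.

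We consider all linear time-invariant protocols at once and prove three results.

1. Some generically localizable networks with bearing or angle sensors have no exact protocol of any dimension, even when the gains are arbitrary functions of the data within about $n/16$ hops (Theorem 1).
2. Some generically localizable networks without these sensors need $2^{\Omega(n)}$ states per node, when the radius and the complexity of the gains are bounded (Theorem 2).
3. Without these sensors, $2^{O(n)}$ states suffice for every generically localizable network that is connected and has two adjacent anchors. No cliques are required (Theorem 3).

Both lower bounds are unconditional, and both have examples that satisfy the assumption of [1].

Section II collects the tools and Section III states the problem. Section IV proves the results. Section V gives a numerical example, and Section VI concludes.

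## II. Preliminaries

### A. Notations

Let $\mathcal G=(\mathcal V,\mathcal E)$ be an undirected graph with $n$ nodes and neighbor sets $\mathcal N_i$. A *placement* $p$ assigns a point $p_i\in\mathbb R^3$ to each node. Put $e_{ij}=p_j-p_i$ and $d_{ij}=\|e_{ij}\|$. A placement is *generic* if its coordinates are algebraically independent over $\mathbb Q$. An isometry is *proper* if it preserves orientation.

### B. Stresses

For a graph $\mathcal H$ on $\mathcal V$, let $\mu(p)=(e_{ij}^Te_{ij})_{ij\in\mathcal H}$. The same formula is used for complex placements. For edge weights $\omega$ and $x,x'\in\mathbb R^n$, write
$$\langle x,x'\rangle_\omega=\sum_{ij\in\mathcal H}\omega_{ij}(x_i-x_j)(x'_i-x'_j).$$
If $p^1,p^2,p^3\in\mathbb R^n$ are the coordinate vectors of $p$, then $\omega^Td\mu_p(z)=2\sum_a\langle p^a,z^a\rangle_\omega$. We call $\omega$ a *stress* of $p$ if this vanishes for all $z$. For generic $p$ and $n\ge4$, two facts are known.

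- **(F1)** If every $q$ near $p$ with $\mu(q)=\mu(p)$ is congruent to $p$, then $\ker d\mu_p$ is the 6-dimensional space of infinitesimal rigid motions [10].
- **(F2)** Every complex $q$ with $\mu(q)=\mu(p)$ has the same stresses as $p$. See [11] and, for the complex case, [12, Thm. 2.16].

### C. Sign Patterns and Branching Programs

- **(F3)** Any $m$ real polynomials of degree at most $d\ge1$ in $F\ge1$ variables realize at most $(4edm)^F$ sign patterns in $\{\pm1\}^m$. This follows from Warren [13] for $m\ge F$ and is trivial otherwise.

A *branching program* is an acyclic digraph with a source and a sink, whose edges are labeled by variables or rational numbers. It computes the sum, over all source–sink paths, of the product of the labels. Its size is its number of edges. Sizes add under sums and products, and at most multiply when programs are substituted for labels.

- **(F4)** The $s\times s$ determinant has a branching program of size $s^{O(1)}$ [14].

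## III. Problem Statement

A *network* is a graph with a set of anchors and a sensor type at each node. An *instance* $\xi=(p,Q)$ consists of a placement with adjacent nodes distinct and of unknown frames $Q_i\in SO(3)$. As in [1], node $i$ measures the following for all $j,l\in\mathcal N_i$.

1. Type $\mathcal R$: the relative positions $Q_i^Te_{ij}$.
2. Type $\mathcal D$: the distances $d_{ij}$.
3. Type $\mathcal{RoD}$: the ratios $d_{ij}/d_{il}$.
4. Type $\mathcal B$: the bearings $Q_i^Te_{ij}/d_{ij}$.
5. Type $\mathcal A$: the angles between $e_{ij}$ and $e_{il}$.

The *data* of a node are its measurements and, for an anchor, its position. A network is *generically localizable* if, for every generic $p$, all instances with the same data as $(p,Q)$ have placement $p$. This is a property of the data, whereas localizability in [1] is a property of the displacement constraints. Sets of instances are measured by the product of Lebesgue and Haar measures.

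**Assumption 1.** The graph is connected, has a free node, and has two adjacent anchors.

By the *clique assumption* we mean the graph conditions of [1, Assumption 1]: each anchor lies in a triangle of anchors, and each free node lies in a clique of five nodes.

**Definition 1.** A *linear protocol* with $k$ states and radius $r$ has the form
$$\dot x_i=\sum_{j\in\mathcal N_i\cup\{i\}}A_{ij}x_j+b_i,\qquad x_i(0)=x_i^0\in\mathbb R^k,\qquad \hat p_i=C_ix_i. \tag{1}$$
The entries of $A_{ij},b_i,x_i^0,C_i$ are the *gains* of node $i$. They are constant in time and are arbitrary functions of the data within $r$ hops of $i$. These functions may be designed for the given network. The protocol *succeeds* at an instance if $\hat p_i(t)\to p_i$ for every free node $i$.

**Definition 2.** The protocol has *complexity* $(f,\Delta)$, where $f,\Delta\ge1$, if the gains of each node are polynomials of degree at most $\Delta$ in $f$ real *features*. The features are arbitrary functions of the data within $r$ hops.

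*Remark 1.* The simultaneous protocol of [1] has $k=3$, $r=1$ and $\Delta=2$. Its features are displacement coefficients and anchor coordinates, so $f$ is bounded on graphs of bounded degree. Square roots, sign tests and all other local computations are free inside a feature.

**Problem 1.** Call a nonempty set of sensor types *complete* if there is a radius $r$ with the following property. Every generically localizable network with these types that satisfies Assumption 1 has a linear protocol of radius $r$ that succeeds at almost every instance. Which sets are complete, and how many states are needed?

## IV. Linear Localization with Mixed Types of Measurements

### A. Steady State of a Linear Protocol

The next lemma does not assume that the system matrix is stable or invertible.

**Lemma 1.** Let $K=nk$. There are scalar polynomials $D_0,\dots,D_K$ and vector polynomials $N_0,\dots,N_K$ in the gains, of degree at most $K+1$, with the following property. Whenever the estimates of the free nodes converge, their limit equals $N_j/D_j$ for some $j$ with $D_j\ne0$.

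*Proof.* Stack (1) as $\dot x=Ax+b$, and let $Cx$ be the estimates of the free nodes. Their Laplace transform $Z$ satisfies
$$\lambda Z(\lambda)=\frac{C\operatorname{adj}(\lambda I-A)(\lambda x^0+b)}{\det(\lambda I-A)}.$$
If the estimates converge, this rational function tends to their limit as $\lambda\downarrow0$. Let $N_j$ and $D_j$ be the coefficients of $\lambda^j$ in the numerator and denominator. Take the least $j$ with $D_j\neq0$. ∎

### B. A Localizable Network with No Linear Protocol

Fix $r\ge0$ and put $L=4r+4$. The network $\Gamma_r$ has a *backbone* on the nodes $1,\dots,4L$, in which $i$ and $j$ are adjacent when $0<|i-j|\le4$. The anchors are $1,2,3,4$. Two further nodes $a,b$ form a path $1,a,b,4L$. Each of the four nodes of this path has type $\mathcal B$ or $\mathcal A$. All other types are arbitrary. There are $16r+18$ nodes.

A *pendant clique* at a node consists of four new nodes, adjacent to each other and to that node. The network $\Gamma_r^+$ is obtained by giving $a$ and $b$ type $\mathcal B$ and attaching to each a pendant clique of type $\mathcal D$. It satisfies the clique assumption.

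**Theorem 1.** The networks $\Gamma_r$ and $\Gamma_r^+$ are generically localizable. On either network, no linear protocol of radius $r$, with any number of states, succeeds at every instance of a set of positive measure.

*Proof.* **Step 1: Localizability.** As observed in [1], the data determine the shape of each nondegenerate triangle, since two of its nodes know their angles or two know their ratios of lengths. Any two backbone edges are linked by a chain of triangles, and the anchors fix the scale. Hence all backbone lengths are determined, and each backbone node is determined by its four predecessors.

Write
$$p_a-p_1=\ell_1u,\qquad p_b-p_a=\ell_2w,\qquad p_{4L}-p_b=\ell_3v,$$
with unit vectors $u,w,v$ and $\ell_1,\ell_2,\ell_3>0$. Nodes $1$ and $4L$ determine $u$ and $v$ from the angles to three backbone neighbors. Nodes $a$ and $b$ determine $\alpha=u^Tw$ and $\beta=v^Tw$. Put $c=u^Tv$, $\delta=w^T(u\times v)$ and
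$$e=p_{4L}-p_1=\ell_1u+\ell_2w+\ell_3v.$$
The Gram determinant of $u,v,w$ and the product of $e$ with $u\times v$ give
$$\delta^2=h:=(1-\alpha^2)(1-\beta^2)-(c-\alpha\beta)^2,\qquad \ell_2\delta=e^T(u\times v). \tag{2}$$
Generically $\delta\ne0$. Since $\ell_2>0$, (2) determines $\delta$ with its sign. This determines
$$w=\frac{(\alpha-c\beta)u+(\beta-c\alpha)v+\delta\,u\times v}{1-c^2}, \tag{3}$$
and hence $\ell_1,\ell_2,\ell_3$. In $\Gamma_r^+$, the frames of $a$ and $b$ are each fixed by two known bearings. Each pendant node is then fixed by a bearing and a distance.

For later use, the product of $e$ with $u-cv$ gives
$$\ell_1=F+\frac G\delta,\qquad F=\frac{e^T(u-cv)}{1-c^2},\qquad G=-\frac{(\alpha-c\beta)\,e^T(u\times v)}{1-c^2}. \tag{4}$$

**Step 2: Two deformations that no node sees together.** By (2) and (3), the following are analytic local coordinates on the instances with $\delta\ne0$:

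- the positions and frames of the backbone nodes;
- the quantities $u,v,\alpha,\beta$;
- the frames of $a$ and $b$, relative to the right-handed Gram–Schmidt frames of $(u,w)$ and $(v,w)$ respectively;
- the positions and frames of any pendant nodes, relative to those of $a$ or $b$.

Define a local flow $\Phi_{\varphi,\psi}$ by rotations about the third coordinate axis. It rotates the positions and frames of nodes $L+1,\dots,3L$ by $\varphi$. It rotates those of nodes $3L+1,\dots,4L$, and the vector $v$, by $\theta=\varphi+\psi$. It keeps all other coordinates fixed.

Along an orbit, the data of the nodes in $Y_1=\{L-3,\dots,L+4\}$ depend only on $\varphi$. The data in $Y_2=\{3L-3,\dots,3L+4\}$ depend only on $\psi$, because a common rotation changes no measurement. All other data are constant, because the nodes $1,a,b,4L$ do not measure $\ell_1,\ell_2,\ell_3$.

A path from $Y_1$ to $Y_2$ has at least $(2L-7)/4>2r$ edges if it stays in the backbone, and at least $2r+3$ otherwise. Thus, along an orbit, **each gain is a function of $\varphi$ alone or of $\psi$ alone**.

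**Step 3: Choice of an orbit.** Suppose that a protocol succeeds on a set $E$ of positive measure. Shrink $E$ to a compact subset of one coordinate chart, and choose $\eta>0$ so that the flow is defined on $E$ for $|\varphi|,|\psi|\le3\eta$. Each $\Phi_{\varphi,\psi}^{-1}(E)$ has positive measure. By Fubini's theorem,
$$E_\xi=\{(\varphi,\psi)\in[-\eta,\eta]^2:\Phi_{\varphi,\psi}(\xi)\in E\}$$
has positive area for a set of $\xi$ of positive measure.

Along the orbit of $\xi$, the quantities $c,h,F,G$ are rational functions of $\zeta=\exp(\mathrm i\theta)$. In particular, $c=c_0+c_1\zeta+\bar c_1\zeta^{-1}$. Moreover,
$$h=-(c-c_+)(c-c_-),\qquad c_\pm=\alpha\beta\pm\sqrt{(1-\alpha^2)(1-\beta^2)},$$
where $c_+\neq c_-$. For almost every $\xi$ we have $c_1\ne0$, $|c_+-c_0|\ne2|c_1|$ and $G\not\equiv0$. Fix such a $\xi$ for which $E_\xi$ has positive area. Then $h$ has a simple zero in $\mathbb C\setminus\{0\}$, and $\ell_1=\ell_1(\theta)$ is analytic near $[-2\eta,2\eta]$.

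**Step 4: A multilinear relation.** Let $g$ be the total number of gains. Choose $M$ so large that
$$2^M>\binom{M(K+1)+g}{g}, \tag{5}$$
and put $M'=M(K+1)$. The integral over $\psi$ of $|\{\varphi:(\varphi,\psi)\in E_\xi\}|^{M'}$ is positive. Hence, for a set of tuples $(\varphi_1,\dots,\varphi_{M'})$ of positive measure, infinitely many $\psi$ satisfy $(\varphi_l,\psi)\in E_\xi$ for all $l$. Choose such a tuple for which the functions
$$h_l(\zeta)=h(\exp(\mathrm i\varphi_l)\zeta)$$
have pairwise disjoint zero sets in $\mathbb C\setminus\{0\}$. This excludes only a null set of tuples.

For each of these $\psi$, at least $M$ values of $l$ use the same index $j$ in Lemma 1. After renumbering, the same $j$ serves $l=1,\dots,M$ for all $\psi$ in an infinite set $\Psi$.

Let $\gamma(\psi)$ list the gains that depend on $\psi$. Substitute the other gains, at $\varphi=\varphi_l$, into $N_j$ and $D_j$. Since $\ell_1=u^T(p_a-p_1)$ with $u$ and $p_1$ fixed, we obtain polynomials $P_l,R_l$ of degree at most $K+1$ with
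$$\ell_1(\varphi_l+\psi)=\frac{P_l(\gamma(\psi))}{R_l(\gamma(\psi))},\qquad R_l(\gamma(\psi))\ne0\qquad(\psi\in\Psi).$$
The $2^M$ products $\prod_{l\in S}P_l\prod_{l\notin S}R_l$, for $S\subseteq\{1,\dots,M\}$, have degree at most $M(K+1)$ in at most $g$ variables. By (5) they are linearly dependent. Dividing by $\prod_lR_l$ gives constants $\lambda_S$, not all zero, with
$$\sum_S\lambda_S\prod_{l\in S}\ell_1(\varphi_l+\psi)=0 \tag{6}$$
on $\Psi$. The gains no longer occur in (6). By analyticity, it holds on all of $[-\eta,\eta]$.

**Step 5: Contradiction.** Insert (4) into (6). This gives a linear relation among the products $\prod_{l\in S}h_l^{-1/2}$ over the field $\mathbb C(\zeta)$, where now $\zeta=\exp(\mathrm i\psi)$. For a maximal $S$ with $\lambda_S\ne0$, the coefficient is $\lambda_S\prod_{l\in S}G(\exp(\mathrm i\varphi_l)\zeta)\ne0$.

However, every nonempty product of distinct $h_l$ has a simple zero, so it is not a square in $\mathbb C(\zeta)$. By Kummer theory, the square roots generate an extension of degree $2^M$. Their $2^M$ products are therefore linearly independent, a contradiction. ∎

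*Remark 2.* Counting independent multilinear products is an idea of Shoup and Smolensky [15]. Here it removes the need for any continuity of the gains. Step 1 is a closed-form sequential algorithm, so the obstruction is not computational hardness.

### C. An Exponential Lower Bound on the Number of States

We use two families of networks. Both have four mutually adjacent anchors $o,a_0,b_0,v_0$, free nodes $a_j,b_j,v_j$ for $1\le j\le m$, and a *closing edge* from $v_m$ to $o$.

- **Chain I.** Each node has type $\mathcal D$ or $\mathcal{RoD}$. Each block $B_j=\{a_{j-1},b_{j-1},v_{j-1},a_j,b_j,v_j\}$ is a clique.
- **Chain II.** All nodes have type $\mathcal R$. Each block $B_j=\{v_{j-1},a_j,v_j,b_j\}$ is a 4-cycle in the listed order. Each of $a_j,b_j,v_j$, for $j\geq1$, also has a pendant clique.

Both satisfy the clique assumption and have maximum degree at most 8. They have $3m+4$ and $15m+4$ nodes respectively.

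**Theorem 2.** Both chains are generically localizable. There is an absolute constant $c>0$ with the following property. If a linear protocol with $k$ states, radius $r$ and complexity $(f,\Delta)$ succeeds at almost every instance of either chain, then
$$(r+1)\,f\,\log(nk\Delta)\ge cn. \tag{7}$$
In particular, $k\geq2^{\Omega(n)}$ for bounded $r,f,\Delta$. For bounded $r$ and arbitrary gains, $k=\Omega(\sqrt{n/\log n})$.

*Proof.* Call an instance *regular* if no four nodes of a block or of a clique are coplanar. Fix a regular $\xi=(p,Q)$ and omit the closing edge. We first list the instances with the same remaining data.

**Case I.** Ratios of lengths propagate from an anchor edge, so all edge lengths are determined. Each block $B_j$ is therefore moved by an isometry $\gamma_j$. With $\gamma_0=\mathrm{id}$, the only condition is
$$\gamma_j\in\{\gamma_{j-1},\gamma_{j-1}\rho_j\},$$
where $\rho_j$ is the reflection in the plane of $a_{j-1},b_{j-1},v_{j-1}$. The frames play no role, and we leave them unchanged.

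**Case II.** The data are preserved exactly when each node $i$, together with its frame and its neighbors, is moved by a proper isometry $g_i$. Any two nodes of $B_j$ lie in a common closed neighborhood, so $B_j$ is moved by an isometry $\gamma_j$. We have $g_{v_0}=\mathrm{id}$ and
$$\gamma_j\in\{g_{v_{j-1}},g_{v_{j-1}}\rho_j\},$$
where $\rho_j$ is the reflection in the plane of $v_{j-1},a_j,b_j$. Either choice is possible. For $i\in\{a_j,b_j,v_j\}$, the map $g_i$ is then the unique proper isometry that agrees with $\gamma_j$ on $i$ and its two neighbors in $B_j$. The pendant clique of $i$ moves with $g_i$.

In both cases we obtain one instance $\xi^\sigma$ for each $\sigma\in\{\pm1\}^m$, where $\sigma_j$ is the determinant of the linear part of $\gamma_j$. The map $\xi\mapsto\xi^\sigma$ is an analytic involution of the regular instances, so it preserves null sets.

Now let $p$ be generic and restore the closing edge. The coefficients of $\gamma_j$ are rational functions of $p$ over $\mathbb Q$ that involve neither $p_{v_j}$ nor $p_o$. The closing edge requires
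$$\|\gamma_m(p_{v_m})-p_o\|=\|p_{v_m}-p_o\|.$$
Genericity of $p_o$ gives $\gamma_m(p_{v_m})=p_{v_m}$, and genericity of $p_{v_m}$ gives $\gamma_m=\mathrm{id}$. Since $v_{m-1}\in B_m$, the map $\gamma_{m-1}$ fixes $p_{v_{m-1}}$. By descending induction, every $\gamma_j$ is the identity. This proves generic localizability.

For (7), choose a regular $\xi$ such that the protocol succeeds at all $2^m$ instances $\xi^\sigma$. Their data differ only at $v_m$ and $o$. There are $O(r+1)$ nodes within $r$ hops of these two, so at most $F=O((r+1)f)$ features vary with $\sigma$.

By Lemma 1, the limit estimate is one of $K+1$ fixed quotients $N/D$ of polynomials of degree at most $(K+1)\Delta$ in these features. For each quotient, $D^4$ times the signed volume of the estimated tetrahedron $v_{j-1}a_jb_jv_j$ is a polynomial of degree at most $4(K+1)\Delta$. The true volumes of these $m$ tetrahedra realize all $2^m$ sign patterns. By (F3),
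$$2^m\le(K+1)\big(16e(K+1)\Delta m\big)^F.$$
Since $m\ge n/19$ and $K=nk$, this gives (7). For arbitrary gains, take the gains themselves as features, so that $\Delta=1$ and $f\le9k^2+5k$. ∎

*Remark 3.* The proof only needs the limit estimates to give the $m$ tetrahedra their correct orientations. Hence (7) also holds for approximate protocols with this property. Chains of reflections closed by one edge go back to Saxe's hardness reduction [8].

### D. From Real to Complex Uniqueness

The network of Theorem 1 has a second algebraic solution, which is excluded only by the inequality $\ell_2>0$. For the upper bound, we need to know that nothing similar happens with the types $\mathcal R,\mathcal D,\mathcal{RoD}$.

For distances alone this is due to Gortler and Thurston [16]. Type $\mathcal R$ also measures orientation, and we handle it by adapting the degree argument of Gortler, Healy and Thurston [17]. The next lemma is a special case of results of Blekherman, Sinn and Velasco [18] and Eisenbud et al. [19]. We include a direct proof.

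**Lemma 2.** Let subspaces $U_1,\dots,U_s$ span a finite-dimensional real space $W$, and let $X$ be their union. Suppose that every quadratic form that is nonnegative on $X$ agrees on $X$ with a positive semidefinite form. Then some tree on $\{1,\dots,s\}$ satisfies
$$\dim W=\sum_a\dim U_a-\sum_{ab\in\text{tree}}\dim(U_a\cap U_b). \tag{8}$$

*Proof.* Every tree satisfies "$\le$", as one sees by adding the subspaces outward from a root. We induct on $s+\dim W$, the case $s=1$ being trivial. If $U_a\subseteq U_b$ with $a\neq b$, delete $U_a$ and afterwards attach it as a leaf at $b$. Otherwise, choose $w\in U_1$ lying in no other $U_b$.

We claim that $x,x'\in X$ and $x-x'=w$ imply $x\in U_1$. If not, choose linear forms $\lambda,\lambda'$ with $\lambda|_{U_1}=0$ and $\lambda(x)=\lambda'(w)=1$. Let $S_0$ be a positive semidefinite form with kernel $\mathbb Rw$. It is positive definite on each $U_b$ with $b\ne1$. Hence $S=\lambda\lambda'+tS_0$ is nonnegative on $X$ for large $t$. A positive semidefinite form that agrees with $S$ on $X$ has $w$ in its kernel, so $S(x)=S(x')$. But $S(x)-S(x')=\lambda'(w)=1$. This proves the claim.

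The hypothesis passes to the images $\bar U_a$ in $W/\mathbb Rw$, since a positive semidefinite form that vanishes at $w$ descends to the quotient. Take a tree that satisfies (8) there. Call a pair $bc$ *good* if $U_b\cap U_c$ maps isomorphically onto $Z=\bar U_b\cap\bar U_c$. Every pair containing $1$ is good.

Suppose that a tree edge $bc$ is not good. The lifts of $z\in Z$ to $U_b$ and $U_c$ differ by $\chi(z)w$, for a nonzero linear form $\chi$. By the claim, $z\in\bar U_1$ whenever $\chi(z)\ne0$, so $Z\subseteq\bar U_1$. Replace $bc$ by whichever of $1b$ and $1c$ gives a tree. The new intersection contains $Z$, so (8) still holds in the quotient.

After finitely many replacements all edges are good. Returning to $W$ then increases both sides of (8) by one. ∎

Consider a network with types in $\{\mathcal R,\mathcal D,\mathcal{RoD}\}$ that satisfies Assumption 1. Its *bodies* are the anchor set and the sets $\mathcal N_i\cup\{i\}$ for the nodes $i$ of type $\mathcal R$. Let $\mathcal H$ be $\mathcal G$ with every body made into a clique. Let $\mathcal T$ consist of all four-element subsets of bodies, and write $\operatorname{vol}_T$ for signed volume.

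Each edge length of $\mathcal G$ is the length of an anchor edge times a product of at most $n$ locally known ratios. Hence a real placement $q$ has the data of $p$, for suitable frames, exactly when
$$q_i=p_i\ \text{ for all anchors } i,\qquad \mu(q)=\mu(p),\qquad \operatorname{vol}_T(q)=\operatorname{vol}_T(p)\ \ (T\in\mathcal T). \tag{9}$$

**Lemma 3.** If this network is generically localizable and $p$ is generic, then $p$ is the only complex solution of (9). Moreover, the Jacobian of $\mu$ with respect to the free positions has full column rank at $p$.

*Proof.* There are at least three anchors, since otherwise we could rotate about the anchors. Also $\mathcal T\ne\emptyset$, since otherwise we could reflect in the plane of the three anchors.

Every real $q$ with the lengths and volumes of $p$ can be moved by a proper isometry to agree with $p$ on the anchors. It is therefore properly congruent to $p$. Near $p$, equal lengths imply equal signed volumes. So (F1) applies, and it gives the statement on the Jacobian.

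**Step 1: The stress kernel.** Let $\mathcal K$ consist of the $x\in\mathbb R^n$ with $\langle x,\cdot\rangle_\omega=0$ for every stress $\omega$ of $p$. It contains $\mathbf 1,p^1,p^2,p^3$. Put $\operatorname{sq}(x)=((x_i-x_j)^2)_{ij\in\mathcal H}$, and let $\mathcal L$ be the span of $\operatorname{sq}(\mathcal K)$. We verify the flatness property used in [17]:
$$\mathcal L=d\mu_p(\mathcal K^3). \tag{10}$$

The inclusion "$\supseteq$" follows by polarization. For $x\in\mathcal K$, the vector $\operatorname{sq}(x)$ is orthogonal to all stresses, so it equals $d\mu_p(z)$ for some $z$. Fix a stress $\omega$ and a direction $\dot p$.

The stress space and $\mathcal K$ have bases whose entries are rational functions of $p$ over $\mathbb Q$. Since $p$ is generic, their defining equations hold identically. Thus $\omega$ and $x$ extend smoothly along $p+t\dot p$, preserving $\langle x,x\rangle_\omega=0$ and $\omega^Td\mu_p(z)=0$. Differentiating these two identities at $t=0$ gives
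$$\dot\omega^T\operatorname{sq}(x)=0,\qquad \dot\omega^T\operatorname{sq}(x)+2\sum_a\langle\dot p^a,z^a\rangle_\omega=0.$$
Since $\dot p$ and $\omega$ are arbitrary, $z\in\mathcal K^3$. This proves (10).

Let $W$ be the dual space of $\mathcal K/\mathbb R\mathbf 1$. Since $\mathcal K^3$ contains the infinitesimal rigid motions, (F1) and (10) give
$$\dim\mathcal L=3\dim W-3. \tag{11}$$
The functionals $w_{ij}:x\mapsto x_j-x_i$, for $ij\in\mathcal H$, span $W$. The space $\mathcal L$ consists of the vectors $(S(w_{ij}))$, where $S$ is a quadratic form on $W$.

Up to translation, a placement $q\in\mathcal K^3$ is a linear map $P:W\to\mathbb R^3$ with $Pw_{ij}=q_j-q_i$. Let $P_0$ correspond to $p$. For $T\in\mathcal T$, put $U_T=\operatorname{span}\{w_{ij}:i,j\in T\}$. The map $P_0$ sends $U_T$ isomorphically onto $\mathbb R^3$. A quadratic form on $U_T$ is determined by its six edge values.

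**Step 2: Degree modulo two.** Let $\mathcal O$ be the open set of maps $P$ that give every $T\in\mathcal T$ the orientation it has in $p$. The group $SO(3)$ acts freely on $\mathcal O$. Let $\mathcal C\subseteq\mathcal L$ be the open convex set of vectors whose forms are positive definite on every $U_T$. By (11),
$$\mu:\mathcal O/SO(3)\to\mathcal C$$
is a smooth map between manifolds of equal dimension.

It is a proper map. Indeed, bounded edge lengths bound $P$, and no tetrahedron can flatten while the lengths converge inside $\mathcal C$. The value $\mu(p)$ has exactly one preimage, and it is regular by (10). So the degree modulo two is one, and the map is onto.

Let $X$ be the union of all $U_T$ and all lines $\mathbb Rw_{ij}$, $ij\in\mathcal H$. By surjectivity, every form that is positive on $X\setminus\{0\}$ agrees on $X$ with some $\|P\,\cdot\|^2$. The same holds for every form that is nonnegative on $X$: add a small positive definite form and pass to a limit, using that $X$ spans $W$. Thus Lemma 2 applies to these subspaces.

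**Step 3: The tree.** Root the tree of Lemma 2 at some $U_{T_0}$. For each other vertex, let $u\le3$ be the dimension of its subspace, and let $z$ be the dimension of the intersection with its parent. By (8) and (11),
$$\dim\mathcal L=6+3\sum(u-z).$$
Once a form is known on the parent, its restriction to the child has at most $\binom{u+1}2-\binom{z+1}2$ further parameters. Therefore
$$\dim\mathcal L\le6+\sum(u-z)\,\frac{u+z+1}2.$$
For $z<u\le3$, the last factor is below $3$ unless $(u,z)=(3,2)$. So each subspace either lies in its parent or is some $U_T$ that meets its parent in a plane.

**Step 4: Complex solutions.** By (F2), a complex solution $q$ of (9) defines a linear map $P:W\to\mathbb C^3$. Equal lengths and volumes give $P=R_TP_0$ on $U_T$, with $R_T\in SO(3,\mathbb C)$. Two such rotations that agree on two independent real vectors also agree on their cross product, so they are equal. Descending the tree gives $P=R_{T_0}P_0$ on $W$. Since three noncollinear anchors are fixed, $q=p$. ∎

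### E. Distributed Localization Algorithm

**Theorem 3.** Suppose that Assumption 1 holds, all types lie in $\{\mathcal R,\mathcal D,\mathcal{RoD}\}$, and the network is generically localizable. Then it has a linear protocol with $r=0$, $\Delta=2$ and $k=2^{O(n)}$ whose estimates converge exponentially to the true positions, for every generic placement, all frames and every initial state. Node $i$ uses $O(|\mathcal N_i|^3)$ features.

*Proof.* The features of node $i$ are its squared ratios of lengths and, for an anchor, its coordinates. A node of type $\mathcal R$ also uses the inner products and determinants of its measured vectors. All features are rational functions of $p$ over $\mathbb Q$.

Fix a generic $p$, and substitute the anchor positions into (9). This gives $O(n^4)$ equations of degree at most three in the free coordinates $z=(z_1,\dots,z_\nu)$, where $\nu\le3n$. Their coefficients have branching programs of size $n^{O(1)}$ in the features. Let $p_f$ be the true value of $z$.

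**Step 1: A rational formula.** We use a deformation in the manner of Canny [20]. By Lemma 3, some $\nu$ quadratic equations $f_1=\dots=f_\nu=0$ of the system have a nonsingular Jacobian at $p_f$. Consider
$$\varepsilon z_l^3+f_l(z)=0,\qquad l=1,\dots,\nu, \tag{12}$$
over the field of Puiseux series in $\varepsilon$.

The leading monomials $z_l^3$ are pairwise coprime. Hence the quotient algebra has as a basis the $3^\nu$ monomials with all exponents at most two. If $M_g$ is multiplication by a polynomial $g$ in this basis, then $\det M_g=\prod g(z^*)$ over the roots $z^*$ of (12), counted with multiplicity [21, Ch. 4, §2].

By the implicit function theorem, exactly one root tends to $p_f$ as $\varepsilon\to0$, and it is simple. The other bounded roots have finitely many limits. By Lemma 3, each of these limits violates some equation of the system. So a rational linear combination $g$ of the equations vanishes at $p_f$ and at none of the other limits. For $c_0\in\mathbb C$ and $c\in\mathbb C^\nu$, put
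$$\Theta(\varepsilon,c_0,c)=\det M_{g+c_0+c^Tz}=\prod_{z^*}\big(g(z^*)+c_0+c^Tz^*\big).$$

Take the lowest-order coefficient in $\varepsilon$, and then its lowest-degree homogeneous part in $(c_0,c)$. Call the result $\Theta_*$. Both operations are multiplicative, and the factors contribute as follows.

- The root tending to $p_f$ contributes $c_0+c^Tp_f$.
- Every other bounded root contributes a nonzero constant.
- An unbounded root contributes a nonzero polynomial free of $c_0$, since its factor has negative order in $\varepsilon$.

Hence $\Theta_*=(c_0+c^Tp_f)H(c)$ with $H\not\equiv0$. Choose a basis $c^1,\dots,c^\nu$ of $\mathbb Q^\nu$ on which $H$ does not vanish. Set $N_l=\Theta_*(0,c^l)$ and $D_l=\Theta_*(1,c^l)-N_l$. Then
$$D_l\,(c^l)^Tp_f=N_l,\qquad D_l\ne0. \tag{13}$$

Here $\Theta_*$ is the coefficient of one fixed monomial $\varepsilon^a\lambda^b$ in $\Theta(\varepsilon,\lambda c_0,\lambda c)$. This expresses $N_l$ and $D_l$ as polynomials in the features with rational coefficients. Since (13) holds at one generic placement, it holds at every generic placement.

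**Step 2: Size of the formula.** The entries of the multiplication matrix are obtained by repeatedly replacing $z_l^3$ by $-f_l/\varepsilon$, with one fixed choice of $l$ for each reducible monomial. Each replacement lowers the degree. Only the at most $2^{3\nu+3}$ monomials of degree at most $2\nu+3$ occur.

Take these monomials as vertices. At rational arguments with $\varepsilon\ne0$, each entry then has a branching program of size $2^{O(n)}$. By (F4), so does $\Theta$. The degrees in $\varepsilon^{-1}$ and $\lambda$ are $2^{O(n)}$, so interpolation gives programs of size $2^{O(n)}$ for $N_l$ and $D_l$.

**Step 3: The protocol.** We turn these programs into linear equations, following the idea of Valiant [22]. Besides $z$, introduce one unknown for each vertex and each edge of each program. Impose the following equations.

- An edge unknown equals its label times the unknown at its tail.
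- A non-source vertex unknown equals the sum of the unknowns on its incoming edges.
- The source of $N_l$ equals $1$, and the source of $D_l$ equals $(c^l)^Tz$.
- The sinks of $N_l$ and $D_l$ are equal.

By (13), this system in $k=2^{O(n)}$ unknowns has a unique solution, in which $z=p_f$. Each equation contains at most one feature. Assign it to the node that owns this feature, or to any node if it contains none. Let $J_ix=y_i$ be the equations of node $i$.

Use a consensus flow for linear equations, as in [23]:
$$\dot x_i=-J_i^T(J_ix_i-y_i)-\sum_{j\in\mathcal N_i}(x_i-x_j). \tag{14}$$
Node $i$ outputs its own three coordinates from the $z$-part of $x_i$. The gains have degree at most two in its own features.

The error $\tilde x$ obeys $\dot{\tilde x}=-\Lambda\tilde x$, where $\Lambda$ is symmetric and
$$\tilde x^T\Lambda\tilde x=\sum_i\|J_i\tilde x_i\|^2+\sum_{ij\in\mathcal E}\|\tilde x_i-\tilde x_j\|^2.$$
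The graph is connected and the solution is unique, so $\Lambda$ is positive definite. Hence (14) converges exponentially from every initial state. ∎

**Corollary 1.** A nonempty set of sensor types is complete if and only if it contains neither $\mathcal B$ nor $\mathcal A$. For each of the seven complete sets, the worst-case number of states on networks of maximum degree at most 8 with at most $n$ nodes is $2^{\Theta(n)}$. Here $r\ge0$, $\Delta\ge2$ and a sufficiently large $f$ are fixed.

*Proof.* Apply Theorem 1 to $\Gamma_r$ with all nodes of type $\mathcal B$, or all of type $\mathcal A$. The rest follows from Theorems 2 and 3. ∎

### F. Discussions on the Results

Compared with [1], the results give the following picture.

1. For relative positions, distances and ratios of distances, the clique assumption can be removed entirely under Assumption 1. With bounded radius and complexity, the worst-case cost rises from three states to exponentially many.
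2. For mixtures of bearings and distances, even the clique assumption does not make every generically localizable network linearly localizable with bounded radius. The network $\Gamma_r^+$ is a counterexample.
3. The linear bearing protocol of [4] does not conflict with Theorem 1, because it assumes a common frame.

Theorem 1 concerns exact convergence of time-invariant linear protocols. It does not exclude approximation, time-varying gains or nonlinear processing of the states. Theorem 3 is an existence result, and it gives no uniform bound on the convergence rate or on the sensitivity to noise.

## V. Numerical Example

We illustrate the square root behind Theorem 1. Suppose that the backbone gives $u=(1,0,0)^T$, $v=(0,1,0)^T$ and $e=(2,3,2)^T$. Suppose that nodes $a$ and $b$ give $\alpha=1/3$ and $\beta=2/3$. Then $h=4/9$, and (2) and (3) yield two algebraic solutions.

| $\delta$ | $w$ | $(\ell_1,\ell_2,\ell_3)$ |
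|---|---|---|
| $2/3$ | $(1,2,2)^T/3$ | $(1,3,1)$ |
| $-2/3$ | $(1,2,-2)^T/3$ | $(3,-3,5)$ |

The second has a negative length, so the positions are unique. They depend on $\sqrt h$, however, and $h$ contains the angle between $u$ and $v$. That angle accumulates along the whole backbone, so its square root cannot be placed inside a local gain.

## VI. Conclusion

For connected 3-D networks with two adjacent anchors, exact linear time-invariant localization with bounded radius is complete for exactly 7 of the 31 nonempty sets of sensor types considered in [1]. These are the sets without bearings and angles. With gains of bounded complexity, the worst-case number of states on bounded-degree networks of these types is exponential in the network size. With arbitrary gains of bounded radius, the gap between $\Omega(\sqrt{n/\log n})$ and $2^{O(n)}$ remains open.
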